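# HIGHER ORDER ASYMPTOTIC MINIMAXITY IN THE CHANGE-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

The minimax probability of identifying a change-point exactly is determined up to $o(n^{-4/3})$ when the distributions before and after the change involve an unknown parameter. The change has a fixed size, its relative position lies in a closed subinterval of $(0,1)$, and the parameter ranges over a compact set. The densities are assumed to be smooth and to have a monotone, nondegenerate likelihood ratio. This covers multivariate normal observations with unknown means and an unknown common covariance matrix. The maximum likelihood estimator falls short of the bound for known distributions by an explicit term of order $1/n$, and no estimator can reduce this term uniformly. The next term of the minimax expansion involves the first zero of the Airy function. It is attained by a penalized likelihood procedure and, in general, is not attained by maximum likelihood.

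## 1. Introduction and Summary.

Suppose that the first $\nu$ of $n$ independent observations have distribution $P$ and the rest have distribution $Q$. Rukhin (1994) showed that, for known $P$ and $Q$, the limiting minimax probability of identifying $\nu$ is $e^{-\rho(P,Q)}$, with $\rho$ given in (2.1) below. His main theorem concerns normal observations with unit variance and unknown means $\theta_1,\theta_2$. It says that the maximum likelihood estimator $\delta_0$ has the same limiting probability of a correct decision if $\nu/n$ converges to a point of $(0,1)$.

Other work on this problem is mostly of the first order as well. Hinkley (1970, 1972) found the limit law of the maximum likelihood estimator and showed that estimating the parameters does not alter it. Hu and Rukhin (1995) and Borovkov (1999) developed lower bounds and asymptotically optimal rules. Borovkov (2008) treated unknown distributions, and Ritov (1990) obtained efficient estimators for a shrinking change. Verzelen et al. (2023) gave nonasymptotic localization rates that are optimal up to constants. Fotopoulos et al. (2010) studied the limit law for multivariate normal data. They record a geometric rate of convergence for known distributions and assess the effect of estimated parameters by simulation. To our knowledge neither the size of this effect nor its smallest possible value has been found for a fixed change under the zero-one loss.

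Both are found here. In Rukhin's model, with $\Delta=|\theta_1-\theta_2|/2>0$ and $\varphi$ the standard normal density, we obtain
$$
\Pr(\delta_0=\nu)=e^{-\rho}\Big\{1-\frac{n\Delta}{4\nu(n-\nu)}\sum_{k\ge1}\sqrt k\,\varphi(\Delta\sqrt k)\Big\}+O(n^{-3/2+\epsilon})\tag{1.1}
$$
for every $\epsilon>0$, uniformly for $\nu/n$ in a closed subinterval of $(0,1)$.

Section 2 states the regularity conditions (A1)–(A3) and defines a three-term bound. Under these conditions Section 3 proves the general form of (1.1). Section 4 shows that no estimator exceeds the bound by a positive multiple of $n^{-4/3}$ throughout an open parameter set, and that a single penalized estimator attains it. Thus maximum likelihood is minimax to order $1/n$, but generally not to order $n^{-4/3}$. Section 5 evaluates the constants for normal vectors with known or unknown covariance matrix, an extension proposed by Rukhin. It also shows that in his model no estimator attains $e^{-\rho}$ uniformly over all positions of the change.

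Three ideas are borrowed. The random walk identity and the cyclic shift argument are due to Spitzer (1956). The quadratic expansion of the error of a perturbed classification rule is of the kind used by Efron (1975). The reduction of a higher order minimax problem to a principal eigenvalue follows Levit (1980) and Bickel (1981). The main additional step concerns the observations near the change-point, which serve both to estimate the parameter and to locate the change. This double use produces terms of order $1/n$ on each side of $\nu$, and we show that they cancel.

## 2. Higher Order Minimaxity Notion for the Change-Point Estimators.

Let $x_1,\dots,x_n$ be independent vectors in $\mathbb R^d$. The first $\nu$ have distribution $P_\theta$ and the others $Q_\theta$, with positive Lebesgue densities $p_\theta$ and $q_\theta$. The densities are defined for $\theta$ in an open neighborhood of a compact set $\Theta\subset\mathbb R^r$, and likelihoods are maximized over $\Theta$. The true parameters satisfy
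$$\theta\in\Theta_0,\qquad \alpha n\le\nu\le\beta n,$$
where $\Theta_0$ is a compact subset of the interior of $\Theta$ and $0<\alpha<\beta<1$. Estimates below are uniform over these values. The letters $c,C$ denote positive constants, and $\nabla$ denotes differentiation in the parameter.

Put $z_\theta=\log(p_\theta/q_\theta)$. The following conditions are assumed throughout Sections 2–4.

**(A1)** The functions $\log p_\theta(x)$ and $\log q_\theta(x)$ are of class $C^3$ in $(\theta,x)$. They and their partial derivatives of order at most three are bounded in absolute value by a function $M(x)\ge1+|x|$. Here $M(x')\le CM(x)$ for $|x-x'|\le1$, and each moment of $M$ under $P_\theta$ and $Q_\theta$ is bounded in $\theta$.

**(A2)** The map $\theta\mapsto(P_\theta,Q_\theta)$ is one-to-one on $\Theta$. The sum $I_P(\theta)+I_Q(\theta)$ of the two Fisher information matrices is positive definite on $\Theta_0$.

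**(A3)** There is $c_0>0$ with the following property. For every $\theta\in\Theta_0$ there is a unit vector $e\in\mathbb R^d$ such that the derivative of $z_\theta$ in the direction $e$ is nonnegative everywhere, and is at least $c_0$ on one of the sets $\{z_\theta\ge-c_0\}$, $\{z_\theta\le c_0\}$.

Condition (A1) permits differentiation under the integral sign and makes the expectations used below continuous in the parameters.

The conditions hold for normal distributions with distinct means and a common nonsingular covariance matrix, since $z_\theta$ is affine and one can take $M=C(1+|x|^2)$. They also hold for logarithms of gamma variables with distinct rates $\theta_1,\theta_2$ and a common shape $m$, known or unknown. In that case $M=C(1+|x|+e^x)$, and
$$z_\theta'(x)=(\theta_2-\theta_1)e^x=z_\theta(x)+m\log(\theta_2/\theta_1).$$

For a block $y=(y_1,\dots,y_k)$ write
$$S_k(y)=\sum_i z_\theta(y_i),\qquad G_k=\nabla S_k,\qquad M_k(y)=\sum_iM(y_i).$$
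Let $P^k,Q^k$ be the product distributions at $\theta$, with densities $p^k,q^k$. Let $D$ denote differentiation along $\bar e=(e,\dots,e)$.

If $|S_k(y)|\le c_0$, then each of the two sets in (A3) contains some $y_i$. Hence $DS_k\ge0$ everywhere and $DS_k\ge c_0$ on $\{|S_k|\le c_0\}$. So $\Gamma_k=\{S_k=0\}$ is a smooth hypersurface, and it is nonempty because $z_\theta$ has a zero. The first order bound is
$$
s(\theta)=e^{-\rho},\qquad \rho=\sum_{k\ge1}\frac{r_k}k,\qquad r_k=P^k(S_k\le0)+Q^k(S_k\ge0)=\int\min(p^k,q^k).\tag{2.1}
$$

Let $\sigma_k$ be surface measure on $\Gamma_k$ multiplied by $q^k/|\operatorname{grad}_yS_k|$. Its total mass $f_k$ is the density of $S_k$ at zero, and $\sigma_k/f_k$ is the conditional law of the block given $S_k=0$. Since $p^k=q^k$ on $\Gamma_k$, both descriptions hold under either distribution. Define
$$
a(\theta)=\frac12\sum_{k\ge1}kf_k,\qquad V(\theta)=\frac12\sum_{k\ge1}\frac1k\int G_kG_k^\top d\sigma_k,
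$$
$$
\kappa(\theta,t)=\operatorname{tr}\big[V(\theta)I(\theta,t)^{-1}\big],\qquad I(\theta,t)=tI_P(\theta)+(1-t)I_Q(\theta).\tag{2.2}
$$

**LEMMA 1.** *For every $m\ge0$ one has $\int M_k^m\,d\sigma_k\le C_me^{-ck}$. The functions $s,a,V$ are continuous on $\Theta_0$, the functions $s$ and $a$ are positive, and $\kappa(\theta,t)$ is convex in $t$.*

**PROOF.** A line parallel to $\bar e$ meets $\Gamma_k$ at most once. For a function $F\ge0$ vanishing off the lines which meet $\Gamma_k$, a change of variables gives
$$
\int F\,dQ^k=\int_{\Gamma_k}\int F(y+u\bar e)\,\frac{q^k(y+u\bar e)}{q^k(y)}\,DS_k(y)\,du\,\sigma_k(dy).\tag{2.3}
$$
The same formula holds with $P,p$ in place of $Q,q$.

Let $y\in\Gamma_k$ and $|u|\le1/M_k(y)$. Then $|S_k(y+u\bar e)|\le C$, and the values of $q^k$ and $M_k$ at $y+u\bar e$ are within constant factors of their values at $y$. By (2.3) and the Cauchy–Schwarz and Markov inequalities,
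$$
\int M_k^md\sigma_k\le C_m\int_{|S_k|\le C}M_k^{m+1}dQ^k\le C_mk^{m+1}\Big(\int\sqrt{p_\theta q_\theta}\Big)^{k/2}.
$$
The last integral is bounded away from one on $\Theta_0$, which proves the first assertion.

By the implicit function theorem, the $\sigma_k$-integral of a jointly continuous function with compact support in $y$ is continuous in $\theta$. The bound just proved controls the tails in $y$ and in $k$, so $a$ and $V$ are continuous. Each $r_k$ is continuous and at most $(\int\sqrt{p_\theta q_\theta})^k$, so $s$ is continuous and positive. Also $a\ge f_1/2>0$. Finally, $V$ is nonnegative definite, and so is
$$\partial_t^2I^{-1}=2I^{-1}(I_P-I_Q)I^{-1}(I_P-I_Q)I^{-1}.\qquad\square$$

Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. Put
$$
b_\alpha=\max\{-\partial_t\kappa(\theta,\alpha),0\},\qquad b_\beta=\max\{\partial_t\kappa(\theta,\beta),0\},\qquad \gamma_t=\omega\,(4ab_t^2)^{1/3}.
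$$
We judge an estimator $\delta$ by its smallest probability of a correct decision,
$$
m_n(\delta,\theta)=\min_{\alpha n\le\nu\le\beta n}{\Pr}_{\nu,\theta}(\delta=\nu),
$$
and compare this quantity with
$$
v_n(\theta)=s(\theta)\min_{t\in\{\alpha,\beta\}}\Big\{1-\frac{\kappa(\theta,t)}n+\frac{\gamma_t(\theta)}{n^{4/3}}\Big\}.\tag{2.4}
$$
Theorem 2 will show that $v_n$ is the minimax value up to $o(n^{-4/3})$.

## 3. Second Order Behavior of the Maximum Likelihood Procedure.

Fix a small $\epsilon>0$ and put $L=\lfloor n^\epsilon\rfloor$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. We write $X=O_*(b)$ if $|X|\le L^Cb$ for large $n$, w.h.p. when $X$ is random, where $C$ does not depend on $\epsilon$. Only finitely many such exponents occur, and $\epsilon$ is taken so small that each $L^C$ is below $n^{1/10}$.

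The first lemma describes the effect of moving the classification boundary $\Gamma_k$. Say that a $C^1$ function $h$ of the block has *order* $b$ if $|h|+|Dh|\le L^CbM_k^2$ everywhere.

**LEMMA 2.** *Let $k\le L$, let $h_1,h_2$ have order $n^{-1/2}$, and let $h_1-h_2$ have order $n^{-1}$. Then under either $P^k$ or $Q^k$,*
$$
\Pr(S_k+h_1<0)-\Pr(S_k+h_2<0)=-\int(h_1-h_2)\,d\sigma_k+O_*(n^{-3/2}).\tag{3.1}
$$
*Moreover,*
$$
P^k(S_k+h_1\le0)+Q^k(S_k+h_1\ge0)=r_k+\frac12\int h_1^2\,d\sigma_k+O_*(n^{-3/2}).\tag{3.2}
$$
*Strict and weak inequalities may be interchanged in these formulas.*

**PROOF.** W.h.p. the block satisfies $M_k\le CL$. At such a block, unless $S_k$, $S_k+h_1$ and $S_k+h_2$ have the same nonzero sign, one has $S_k=O_*(n^{-1/2})$. The block then lies in the tube
$$\{y+u\bar e:\ y\in\Gamma_k,\ M_k(y)\le L^2,\ |u|\le n^{-1/4}\}.$$
It therefore suffices to apply (2.3) to this tube. By Lemma 1, the part of $\Gamma_k$ where $M_k>L^2$ contributes negligibly to the integrals in (3.1) and (3.2).

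Fix a segment of the tube and put $b=DS_k(y)$, so that $c_0\le b\le CL^2$. The derivative of $S_k+h_i$ along the segment is $b+O_*(|u|+n^{-1/2})\ge c_0/2$. Hence this function has a unique zero $u_i$ on the segment, and $bu_i=-h_i(y)+O_*(n^{-1})$. Subtracting the equations which define $u_1$ and $u_2$, and using the mean value theorem, gives
$$b(u_1-u_2)=-(h_1-h_2)(y)+O_*(n^{-3/2}).$$
Between $u_1$ and $u_2$ the density ratio in (2.3) is $1+O_*(n^{-1/2})$. This proves (3.1).

The contribution of the segment to the left side of (3.2), less its contribution to $r_k$, is
$$
b\int_0^{u_1}\frac{(p^k-q^k)(y+u\bar e)}{q^k(y)}\,du=b\int_0^{u_1}\{bu+O_*(u^2)\}\,du=\frac12h_1(y)^2+O_*(n^{-3/2}).\qquad\square
$$

For $1\le k<n$ let
$$\ell_k(\tau)=\sum_{i\le k}\log p_\tau(x_i)+\sum_{i>k}\log q_\tau(x_i).$$
We treat two criteria together, distinguished by $\iota=0$ and $\iota=1$ respectively:
$$
\Lambda_k=\max_{\tau\in\Theta}\ell_k(\tau),\qquad \Lambda_k=\log\int_\Theta e^{\ell_k(\tau)}w(\tau)\,d\tau.
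$$
Here $w(\tau)=\exp(-|\tau-\theta_0|^2\log^2n)$ for a fixed $\theta_0\in\Theta_0$. The second criterion is needed for the lower bound.

A *penalty* is a $C^3$ function $g$ on the line with $|g^{(i)}|\le n^{-i/2}$ for $i=1,2,3$. Let $\delta$ maximize $\Lambda_k+\hat g(k)$. The penalty $\hat g$ may depend on the $x_i$ with $i\le\alpha n/2$ or $i\ge(1+\beta)n/2$. We require that, for some nonrandom penalty $g$, possibly depending on $\theta$, w.h.p.
$$
|\hat g'(\nu)-g'(\nu)|\le n^{-1},\qquad|\hat g''(\nu)-g''(\nu)|\le n^{-3/2}.\tag{3.3}
$$

Call $\{\nu-L+1,\dots,\nu+L\}$ the *window*. For $|j|\le L$ write $\ell_{\nu+j}=\ell^\circ+W_j$, where $\ell^\circ$ collects the terms outside the window. Put $J=nI(\theta,\nu/n)$ and
$$
\Xi_j=\frac12\nabla W_j(\theta)^\top J^{-1}\nabla W_j(\theta)+\frac\iota2\operatorname{tr}\big[J^{-1}\nabla^2W_j(\theta)\big].
$$

**LEMMA 3.** *W.h.p. $|\delta-\nu|\le L$. There is a bounded random vector $\tilde\theta$, depending only on observations outside the window, such that*
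$$
\eta:=\tilde\theta-\theta=J^{-1}\nabla\ell^\circ(\theta)+O_*(n^{-1})\tag{3.4}
$$
*and, for $|j|\le L$,*
$$
\Lambda_{\nu+j}-\Lambda_\nu=W_j(\tilde\theta)-W_0(\tilde\theta)+\Xi_j-\Xi_0+O_*(n^{-3/2}).\tag{3.5}
$$

**PROOF.** A sum of $k$ independent centered variables with uniformly bounded moments has $2m$-th moment at most $C_mk^m$. Apply this to $M$, the log-densities, and their first two parameter derivatives, with the parameter on a net of mesh $n^{-2}$. By a union bound and (A1), w.h.p. every centered sum of these variables over $k$ consecutive indices is at most $L^{1/8}\sqrt k$ in absolute value, simultaneously for all parameter values in $\Theta$.

Let $K$ denote Kullback–Leibler information. For $k\ge\nu$,
$$
E[\ell_\nu(\theta)-\ell_k(\tau)]=\nu K(P_\theta,P_\tau)+(k-\nu)K(Q_\theta,P_\tau)+(n-k)K(Q_\theta,Q_\tau),
$$
and there is a symmetric formula for $k<\nu$. After division by $n$ this is a continuous function of $(k/n,\nu/n,\tau,\theta)$. By (A2) and $P_\theta\ne Q_\theta$, it vanishes only when $k/n=\nu/n$ and $\tau=\theta$. Near such points it is at least $c(|k-\nu|/n+|\tau-\theta|^2)$, by Taylor's formula and (A2). Compactness extends this inequality to all values.

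The centered part of $\ell_k(\tau)-\ell_\nu(\theta)$ is w.h.p. at most $CL^{1/8}(\sqrt n|\tau-\theta|+|k-\nu|^{1/2})$. Thus w.h.p., for all $k$ and $\tau$,
$$
\ell_k(\tau)-\ell_\nu(\theta)\le L^{1/2}-c\big(|k-\nu|+n|\tau-\theta|^2\big).\tag{3.6}
$$
The same bound, without $|k-\nu|$, holds for the log-likelihood of a subsample consisting of one interval of length at least $cn$ on each side of $\nu$. In particular it holds for $\ell^\circ$.

One has $\Lambda_\nu\ge\ell_\nu(\theta)-C\log^2n$ w.h.p. For $\iota=1$ this follows by integrating over $|\tau-\theta|\le1/n$. Together with (3.6) and $|\hat g'|\le n^{-1/2}$, it proves the first assertion.

Consider the ball $|\tau-\theta|<Ln^{-1/2}$. W.h.p., $\ell^\circ(\tau)-\ell^\circ(\theta)\le-cL^2$ outside this ball, while inside it
$$\nabla^2\ell^\circ(\tau)=-J+O_*(n^{1/2}).\tag{3.7}$$
Also, w.h.p. $W_j$ and its first three derivatives are bounded by $CL$.

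For $\iota=0$, let $\tilde\theta$ maximize $\ell^\circ$. The maximizers of $\ell^\circ$ and of $\ell^\circ+W_j$ lie in the ball. The likelihood equations and (3.7) give (3.4), and show that the second maximizer is $\tilde\theta+J^{-1}\nabla W_j(\theta)+O_*(n^{-3/2})$. Substitution gives
$$\Lambda_{\nu+j}=\ell^\circ(\tilde\theta)+W_j(\tilde\theta)+\Xi_j+O_*(n^{-3/2}).$$

For $\iota=1$, let $\tilde\theta$ be the mean of the distribution on $\Theta$ with density proportional to $e^{\ell^\circ}w$. The complement of the ball has negligible relative mass, even after multiplication by $e^{W_j}$. Put $\theta^*=\theta+J^{-1}\nabla\ell^\circ(\theta)$, so that $|\theta^*-\theta|\le CL^{1/8}n^{-1/2}$ w.h.p. By (3.7), on the ball the density is proportional to
$$\exp\{-\tfrac12(\tau-\theta^*)^\top J(\tau-\theta^*)\}\,\{1+O_*(n^{-1/2})\}.$$
Its mean is therefore $\theta^*+O_*(n^{-1})$, and its covariance is $J^{-1}+O_*(n^{-3/2})$. Expand $e^{W_j(\tau)-W_j(\tilde\theta)}$ to second order about $\tilde\theta$ and integrate. The linear term vanishes, and the integral is $1+\Xi_j+O_*(n^{-3/2})$. Taking logarithms proves (3.5). $\square$

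**LEMMA 4.** *For either criterion,*
$$
\Pr(\delta=\nu)=s(\theta)\Big\{1-\frac{\kappa(\theta,\nu/n)}n-a(\theta)\big[g'(\nu)^2+2g''(\nu)\big]\Big\}+O_*(n^{-3/2}).\tag{3.8}
$$

**PROOF.** Put $\lambda=\hat g'(\nu)$ and
$$
Y_j=W_j(\tilde\theta)-W_0(\tilde\theta)+\lambda j,\qquad R_j=\Xi_j-\Xi_0+\zeta_{|j|},\qquad \zeta_k=\tfrac12g''(\nu)k^2\pm L^Cn^{-3/2}.
$$
By Lemma 3 and (3.3), up to negligible terms $\Pr(\delta=\nu)$ lies between the two values of
$$\Pr(Y_j+R_j<0,\ 0<|j|\le L)\tag{3.9}$$
given by the two signs in $\zeta_k$. We evaluate (3.9) for either sign.

Condition on the observations outside the window. We may assume that $\eta=O_*(n^{-1/2})$. For $j\ne0$, call the $|j|$ observations between the splits $\nu$ and $\nu+j$ the *$j$-th block*. Then $Y_{\pm k}=\pm(S_k+h_k)$, evaluated at the corresponding block, where
$$
h_k(y)=\sum_i(z_{\tilde\theta}-z_\theta)(y_i)+k\lambda=\eta^\top G_k+k\lambda+O(|\eta|^2M_k).
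$$
This function has order $n^{-1/2}$.

*The unperturbed walks.* The sequences $(Y_k)$ and $(Y_{-k})$ are independent random walks, which we extend to all $k\ge1$. Their increments have bounded moments and means at most $-c$. Hence for every $m$,
$$\Pr(Y_{\pm k}\ge-ck/2)\le C_mk^{-m}.\tag{3.10}$$
For any random walk $(T_k)$ with negative drift,
$$\Pr(T_k<0\text{ for all }k\ge1)=\exp\Big\{-\sum_{k\ge1} k^{-1}\Pr(T_k\ge0)\Big\}$$
(Spitzer, 1956; Feller, 1971, Section XII.7). By (3.10), indices exceeding $L$ contribute negligibly to either side of this identity. So (3.2) and Lemma 1 give
$$
\Pr(Y_j<0,\ 0<|j|\le L)=s\Big\{1-\frac12\sum_{k\ge1}\frac1k\int(\eta^\top G_k+k\lambda)^2d\sigma_k\Big\}+O_*(n^{-3/2}).\tag{3.11}
$$
By (3.3) and (3.4), up to errors $O_*(n^{-3/2})$ one has
$$E\eta\eta^\top=J^{-1},\qquad E\lambda\eta=0,\qquad E\lambda^2=g'(\nu)^2.$$
The expectation of (3.11) is thus $s\{1-\kappa/n-ag'(\nu)^2\}+O_*(n^{-3/2})$. It remains to show, still conditionally, that the terms $R_j$ change this probability by $-2sag''(\nu)+O_*(n^{-3/2})$.

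*Reduction to one block.* Choose $\vartheta=L^C/n$ such that w.h.p. all $|R_j|<\vartheta$. Take any nonempty set of window indices on one side of $\nu$. By (3.1), the sum of $z_{\tilde\theta}(x_i)+\lambda$ over this set falls in $[-2\vartheta,2\vartheta]$ with probability $O_*(n^{-1})$. For two disjoint sets the joint probability is $O_*(n^{-2})$, by independence. Hence, outside an event of probability $O_*(n^{-2})$, at most one $j$ with $0<|j|\le L$ has $|Y_j|\le\vartheta$.

Put $N_j=\mathbf 1(Y_j+R_j<0)-\mathbf 1(Y_j<0)$. With $i$ restricted to $[-L,L]$, define
$$
\mathcal A_j=\{Y_i<(i/j)Y_j\text{ for }0<i/j<1\},
$$
$$
\mathcal B_j=\{Y_i<0\text{ for }i/j<0,\ \ Y_i<Y_j\text{ for }i/j>1\}.
$$
Outside the exceptional events, $N_j\ne0$ implies $|Y_j|\le\vartheta<|Y_i|$ for all $i\ne0,j$. In that case $\mathcal A_j\cap\mathcal B_j$ occurs exactly when all these $Y_i$ are negative. The difference between (3.9) and the left side of (3.11) is therefore
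$$\sum_{0<|j|\le L}E[N_j;\mathcal A_j\cap\mathcal B_j]+O_*(n^{-2}).$$
By (3.10), the terms with $|j|>L/2$ are negligible.

The variable $N_j$ is symmetric in the observations of the $j$-th block, and $\mathcal B_j$ does not involve them. Center the increments in that block at their average. If the resulting partial sums of lengths $0,\dots,|j|-1$ are distinct, exactly one cyclic shift of the block belongs to $\mathcal A_j$, namely the one starting at their maximum. If there is a tie and $|Y_j|\le\vartheta$, then a proper subinterval of the block and its complement in the block both have uncentered sums in $[-\vartheta,\vartheta]$. This has probability $O_*(n^{-2})$. Averaging over cyclic shifts shows that the required difference is
$$
\sum_{k\le L/2}\frac1k\big\{E[N_k;\mathcal B_k]+E[N_{-k};\mathcal B_{-k}]\big\}+O_*(n^{-2}).\tag{3.12}
$$

*Cancellation between the two sides.* Let $H_j$ be the sum of the true scores of the window observations outside the $j$-th block. For a block of length $k$ put $u_P=\nabla\log p^k$, $u_Q=\nabla\log q^k$ and
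$$
F_k=\tfrac12\big(u_P^\top J^{-1}u_P-u_Q^\top J^{-1}u_Q\big)+\tfrac\iota2\operatorname{tr}(J^{-1}\nabla^2S_k).
$$
Moving the split to the right changes the score of the block from $u_Q$ to $u_P$. Moving it to the left does the reverse. Hence
$$R_{\pm k}=\zeta_k\pm\big(H_{\pm k}^\top J^{-1}G_k+F_k\big).$$
Condition also on the window observations outside the block. W.h.p. $H_{\pm k}=O_*(1)$, and then $R_{\pm k}$ has order $n^{-1}$ as a function of the block. Applying (3.1), and then integrating over $\mathcal B_{\pm k}$, gives
$$
\begin{aligned}
E[N_{\pm k};\mathcal B_{\pm k}]={}&-\zeta_kf_k\Pr(\mathcal B_{\pm k})\mp E[H_{\pm k};\mathcal B_{\pm k}]^\top J^{-1}\int G_k\,d\sigma_k\\
&\mp\Pr(\mathcal B_{\pm k})\int F_k\,d\sigma_k+O_*(n^{-3/2}).
\end{aligned}\tag{3.13}
$$
The same measure $\sigma_k$ occurs for both signs.

List the window observations on each side of the block, starting next to it. For either sign this gives a $P_\theta$-sample on the left and an independent $Q_\theta$-sample on the right. Their lengths are $(L,L-k)$ or $(L-k,L)$. In both cases $\mathcal B_{\pm k}$ says that the partial sums of $z_{\tilde\theta}+\lambda$ are positive along the left list and negative along the right list.

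By (3.10), up to negligible probability this event is determined by the first $\lfloor L/2\rfloor$ members of each list. The remaining scores are centered and independent of these members. Consequently
$$\Pr(\mathcal B_k)-\Pr(\mathcal B_{-k})\quad\text{and}\quad E[H_k;\mathcal B_k]-E[H_{-k};\mathcal B_{-k}]$$
are negligible. Also $\Pr(\mathcal B_{\pm k})=s+O_*(n^{-1})$ by (3.11). The terms with $G_k$ and $F_k$ in (3.13) thus cancel when the two signs are added, and (3.12) equals
$$-2s\sum_{k\le L/2}\frac{\zeta_kf_k}k+O_*(n^{-3/2})=-2sag''(\nu)+O_*(n^{-3/2}).\qquad\square$$

The choice $\iota=0$, $\hat g=g=0$ gives the maximum likelihood estimator. Since $\epsilon$ can be arbitrarily small, we have proved the first main result.

**THEOREM 1.** *Under (A1)–(A3), let $\delta_0$ be the maximum likelihood estimator of $\nu$, with the likelihood maximized over $\Theta$. For every $\epsilon>0$,*
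$$
{\Pr}_{\nu,\theta}(\delta_0=\nu)=e^{-\rho(P_\theta,Q_\theta)}\Big\{1-\frac{\kappa(\theta,\nu/n)}n\Big\}+O(n^{-3/2+\epsilon}),
$$
*uniformly for $\theta\in\Theta_0$ and $\alpha n\le\nu\le\beta n$.*

## 4. Asymptotic Minimaxity of a Penalized Likelihood Procedure.

Formula (3.8) shows that a penalty can raise the probability of a correct decision at the least favorable positions, at the expense of more favorable ones. We now construct the best such penalty.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,\log n]$ and vanishing outside $(-1/(2\log n),2\log n)$. Choose it so that $\chi^{(i)}=O(\log^in)$ for $i=1,2$, and $|\chi'|\le C/\log n$ on $[0,\infty)$. Put
$$
\Psi(v)=\chi(v)\,\frac{\operatorname{Ai}'}{\operatorname{Ai}}\Big(v-\omega+\frac1{\log n}\Big),
$$
with $\Psi=0$ where $\chi=0$. The function $F=\operatorname{Ai}'/\operatorname{Ai}$ satisfies $F'(x)+F(x)^2=x$. It has a simple pole at $-\omega$ and is $O(\sqrt x)$ as $x\to\infty$. Hence $\Psi^{(i)}=O(\log^{i+1}n)$ for $i=0,1,2$. Since $\chi^2\le\chi$, it also follows that
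$$
\Psi'(v)+\Psi(v)^2\le v-\omega+O(\log^{-1/2}n),\qquad v\ge0,\tag{4.1}
$$
with equality up to $o(1)$ on $[0,\log n]$.

For $t\in\{\alpha,\beta\}$ put $c_t=(b_t/4a)^{1/3}$, so that $\gamma_t=4a\omega c_t^2$. For $\tau\in\Theta$ define
$$
\bar c_t(\tau)=\min_{\theta\in\Theta_0}\{c_t(\theta)+|\tau-\theta|\log n\},\qquad \lambda_t(u;\tau)=\bar c_t(\tau)\,\Psi(\bar c_t(\tau)u).
$$
The function $\bar c_t$ is nonnegative and has Lipschitz constant $\log n$. On $\Theta_0$ it is at most $c_t$, and it converges uniformly to $c_t$ by Lemma 1. Define $g(\cdot\,;\tau)$, up to an additive constant, by
$$
g'(k;\tau)=\frac2{n^{2/3}}\Big\{\lambda_\alpha\Big(\frac{k-\alpha n}{n^{2/3}};\tau\Big)-\lambda_\beta\Big(\frac{\beta n-k}{n^{2/3}};\tau\Big)\Big\}.
$$
Let $\bar\theta$ be the maximum likelihood estimator of $\theta$ based on the observations with $i\le\alpha n/2$ or $i\ge(1+\beta)n/2$. Our procedure is
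$$
\delta_1=\arg\max_{1\le k<n}\Big\{\max_{\tau\in\Theta}\ell_k(\tau)+g(k;\bar\theta)\Big\}.
$$
It uses the model, the sets $\Theta,\Theta_0$ and the interval $[\alpha,\beta]$, but not the true parameters.

**THEOREM 2.** *Assume (A1)–(A3), and let $v_n$ be given by (2.4).*

*(i) For every nonempty open set $U\subset\Theta_0$,*
$$
\limsup_{n\to\infty}\ n^{4/3}\,\sup_\delta\,\inf_{\theta\in U}\,\{m_n(\delta,\theta)-v_n(\theta)\}\le0,
$$
*where the supremum is over all estimators, including randomized ones.*

*(ii) Uniformly for $\theta\in\Theta_0$,*
$$m_n(\delta_1,\theta)=v_n(\theta)+o(n^{-4/3}).$$

*(iii) Uniformly on $\Theta_0$, $m_n(\delta_0,\theta)=v_n(\theta)+O(n^{-4/3})$. At each $\theta$ for which $\kappa(\theta,\cdot)$ is not constant on $[\alpha,\beta]$, the sequence $n^{4/3}\{v_n(\theta)-m_n(\delta_0,\theta)\}$ has a positive limit.*

**PROOF.** (i) There is a closed ball $U'\subset U$ on which one fixed endpoint maximizes $\kappa$ and, for large $n$, attains the minimum in (2.4). If $\kappa(\cdot,\alpha)-\kappa(\cdot,\beta)$ is not identically zero on $U$, take a ball on which it is bounded away from zero. Otherwise take one on which $\gamma_\alpha-\gamma_\beta$ does not change sign. By symmetry suppose that this endpoint is $\alpha$. Convexity then gives $b_\alpha=-\partial_t\kappa(\theta,\alpha)$ on $U'$. Let $\theta_0$ be the center of $U'$.

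Take $\psi\in C_c^\infty(0,\infty)$ with $\int\psi^2=1$. Let $\pi$ be the density of
$$\alpha n+n^{2/3}X+n^{3/5}X',$$
where $X$ has density $\psi^2$ and $X'$ is an independent standard logistic variable. The first three derivatives of the logistic density are bounded by multiples of that density. Hence $g=\log\pi$ satisfies $|g^{(i)}|\le Cn^{-3i/5}$ for $i=1,2,3$, and is a penalty for large $n$.

Give $(\nu,\theta)$ the prior proportional to $\pi(\nu)w(\theta)$ on $\{1,\dots,n-1\}\times\Theta$. Its mass outside $[\alpha n,\beta n]\times U'$ is negligible, and $\sum_\nu\pi(\nu)\to1$. The Bayes rule for the zero-one loss maximizes $\Lambda_k+g(k)$ with $\iota=1$, so Lemma 4 applies to it.

An infimum does not exceed an average, and the Bayes rule maximizes the average probability of a correct decision. The expression under the upper limit in (i) is therefore at most $o(1)$ plus the prior average over $[\alpha n,\beta n]\times U'$ of
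$$
s(\theta)\Big\{n^{1/3}[\kappa(\theta,\alpha)-\kappa(\theta,\nu/n)]-a(\theta)n^{4/3}[g'(\nu)^2+2g''(\nu)]-\gamma_\alpha(\theta)\Big\}.\tag{4.2}
$$

With $u=(\nu-\alpha n)n^{-2/3}$, the first term in braces is $b_\alpha u+O(n^{-1/3}u^2)$. Its average over $\nu$ tends to $b_\alpha\int u\psi^2$, uniformly on $U'$.

The function $\pi(g'^2+2g'')$ has total variation $O(n^{-9/5})$, so its sum over $\nu$ differs from its integral by $o(n^{-4/3})$. Integration by parts gives
$$
-\int\pi\,(g'^2+2g'')=\int\frac{\pi'^2}\pi\le4n^{-4/3}\int\psi'^2,
$$
where the inequality holds because convolution does not increase Fisher information.

The prior on $\theta$ concentrates at $\theta_0$. Hence the upper limit of the average of (4.2) is at most
$$
s(\theta_0)\Big\{\int_0^\infty\big[4a(\theta_0)\psi'^2+b_\alpha(\theta_0)u\psi^2\big]du-\gamma_\alpha(\theta_0)\Big\}.
$$
The infimum of this integral over $\psi$ is the bottom of the spectrum of $-4a\,d^2/du^2+b_\alpha u$ on $(0,\infty)$ with the Dirichlet condition. For $b_\alpha>0$ the ground state is $\operatorname{Ai}(c_\alpha u-\omega)$, with eigenvalue $4a\omega c_\alpha^2=\gamma_\alpha$. For $b_\alpha=0$ the infimum is $0=\gamma_\alpha$. This proves (i).

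(ii) By the subsample form of (3.6), $\bar\theta-\theta=O_*(n^{-1/2})$. For $i=1,2,3$, the derivative $g^{(i)}(\cdot\,;\tau)$ is bounded by $n^{-2i/3}$ times a power of $\log n$. For $i=1,2$, the same is true of its Lipschitz constant in $\tau$. Thus $\hat g=g(\cdot\,;\bar\theta)$ and $g=g(\cdot\,;\theta)$ are penalties for large $n$ and satisfy (3.3). By Lemma 4, with $t=\nu/n$,
$$
n^{4/3}\Big\{\frac{\Pr(\delta_1=\nu)}{s(\theta)}-1\Big\}=Z(t)+o(1),
$$
where
$$
Z(t)=-n^{1/3}\kappa(\theta,t)-4a\big[(\lambda_\alpha-\lambda_\beta)^2+\lambda_\alpha'+\lambda_\beta'\big].
$$
Here $\lambda_\alpha$ is evaluated at $n^{1/3}(t-\alpha)$ and $\lambda_\beta$ at $n^{1/3}(\beta-t)$. All $o(1)$ terms in this proof are uniform. We must show that the minimum of $Z(\nu/n)$ is $Z_*+o(1)$, where
$$Z_*=\min_{t\in\{\alpha,\beta\}}\{-n^{1/3}\kappa(\theta,t)+\gamma_t\}.$$

If $\bar c_\alpha(\theta)\le\log^{-3}n$, all terms containing $\lambda_\alpha$ or $\lambda_\alpha'$ are $o(1)$. Otherwise $\lambda_\alpha(u)=0$ for $u\ge2\log^4n$. The same alternative holds at $\beta$. Put
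$$\alpha'=\alpha+2n^{-1/3}\log^4n,\qquad \beta'=\beta-2n^{-1/3}\log^4n.$$
Up to $o(1)$, then, $\lambda_\alpha$ contributes only on $[\alpha,\alpha')$ and $\lambda_\beta$ only on $(\beta',\beta]$. On $[\alpha',\beta']$, convexity of $\kappa$ gives $Z(t)\ge\min\{Z(\alpha'),Z(\beta')\}-o(1)$. It remains to bound $Z$ on the two end intervals.

Let $t=\alpha+un^{-1/3}\in[\alpha,\alpha']$, and suppose first that $\partial_t\kappa(\theta,\alpha)\le0$. By Taylor's formula, (4.1) and $\bar c_\alpha\le c_\alpha$,
$$
Z(t)+n^{1/3}\kappa(\theta,\alpha)\ge b_\alpha u-4a\bar c_\alpha^2(\bar c_\alpha u-\omega)-o(1)\ge\gamma_\alpha-o(1).
$$
The symmetric argument applies on $[\beta',\beta]$ when $\partial_t\kappa(\theta,\beta)\ge0$.

If instead $\partial_t\kappa(\theta,\alpha)>0$, then $\lambda_\alpha=0$ and $\kappa$ is increasing. Hence $Z(t)\ge Z(\beta')-o(1)$ on $[\alpha,\alpha']$, and the argument just given applies at $\beta'$. The case $\partial_t\kappa(\theta,\beta)<0$ is symmetric. Thus $Z\ge Z_*-o(1)$ on $[\alpha,\beta]$.

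Finally, (4.1) is an equality up to $o(1)$ near zero. So the smaller of the values of $Z(\nu/n)$ at $\nu=\lceil\alpha n\rceil$ and $\nu=\lfloor\beta n\rfloor$ is $Z_*+o(1)$. This proves (ii).

(iii) By Theorem 1 and convexity,
$$m_n(\delta_0,\theta)=s\Big\{1-\frac{\max[\kappa(\theta,\alpha),\kappa(\theta,\beta)]}n\Big\}+o(n^{-4/3}),$$
which gives the first assertion. The limit in the second assertion is $s$ times the smallest $\gamma_t$ over the endpoints maximizing $\kappa$. A nonconstant convex function has a strictly negative inward derivative at a maximizing endpoint, so this limit is positive. $\square$

## 5. Normal Observations.

Let $P=N_d(\mu_1,\Sigma)$ and $Q=N_d(\mu_2,\Sigma)$, with $d$ fixed and both means unknown. Let $2\Delta>0$ be the Mahalanobis distance between the means. Then $\rho=\rho_0(\Delta)=2\sum_k k^{-1}\Phi(-\Delta\sqrt k)$, where $\Phi$ is the standard normal distribution function. Put
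$$
A=\sum_{k\ge1}k^{1/2}\varphi(\Delta\sqrt k),\qquad B=\sum_{k\ge1}k^{-1/2}\varphi(\Delta\sqrt k).
$$
Let $\xi=0$ if $\Sigma$ is known and $\xi=1$ if it is unknown.

**COROLLARY 1.** *On any compact parameter set where $\Sigma$ is positive definite and $\Delta>0$, Theorems 1 and 2 hold with*
$$
a=\frac A{4\Delta},\qquad\kappa(\theta,t)=\frac{\Delta^2A+(d-1)B}{4\Delta\,t(1-t)}+\xi(d-1)\Delta B.\tag{5.1}
$$
*The assertions about $\delta_0$ remain true when the likelihood is maximized without restriction on the unknown parameters.*

**PROOF.** The constants are invariant under affine transformations of the data and under reparametrization. So take $\Sigma$ to be the identity and $\mu_1=-\mu_2=\Delta e_1$, where $e_1$ is the first coordinate vector. With $T=\sum_i y_i$ one has $S_k=2\Delta e_1^\top T$, whence
$$f_k=\frac{\varphi(\Delta\sqrt k)}{2\Delta\sqrt k}.$$
Given $S_k=0$, the first coordinate of $T$ is zero and $E|T|^2=k(d-1)$.

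For general parameters $S_k=(\mu_1-\mu_2)^\top\Sigma^{-1}\{T-k(\mu_1+\mu_2)/2\}$. Its differential at the chosen point is
$$
(d\mu_1-d\mu_2)^\top T-2\Delta\,e_1^\top(d\Sigma)T-k\Delta\,e_1^\top(d\mu_1+d\mu_2).
$$
The matrix $I(\theta,t)^{-1}$ is diagonal. Its entries are $1/t$ for $\mu_1$, $1/(1-t)$ for $\mu_2$, and one for the off-diagonal elements of an unknown $\Sigma$. Hence on $\Gamma_k$,
$$
G_k^\top I(\theta,t)^{-1}G_k=\frac{|T|^2+k^2\Delta^2}{t(1-t)}+4\xi\Delta^2|T|^2.
$$
Substitution in (2.2) gives (5.1).

The unrestricted estimator maximizes $U_k^\top\hat\Sigma^{-1}U_k$, where
$$U_k=\{k(1-k/n)\}^{-1/2}\sum_{i\le k}(x_i-\bar x).$$
Here $\hat\Sigma$ is $\Sigma$ if that is known, and otherwise the covariance matrix of the whole sample. Its eigenvalues are w.h.p. between two positive constants. Each $U_k-EU_k$ is $N_d(0,\Sigma)$. With $t=\nu/n$, one has $EU_k=\sqrt{n\,\phi(k/n)}\,(\mu_1-\mu_2)$, where
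$$\phi(u)=\min\Big\{\frac{(1-t)^2u}{1-u},\ \frac{t^2(1-u)}u\Big\}.$$
Therefore, uniformly in $k$,
$$
n^{-1}U_k^\top\hat\Sigma^{-1}U_k=\phi(k/n)\,(\mu_1-\mu_2)^\top\hat\Sigma^{-1}(\mu_1-\mu_2)+O_*(n^{-1/2}).
$$
Since $\phi(t)-\phi(u)\ge c|u-t|$, the maximizing $k$ is $\nu+O_*(n^{1/2})$. The means and covariance fitted at this split are then within $O_*(n^{-1/2})$ of their true values, and so lie in $\Theta$. Thus the restricted and unrestricted estimators agree w.h.p. $\square$

For $d=1$, Corollary 1 gives (1.1). If in addition $\beta=1-\alpha$, the minimax bound is
$$
v_n=e^{-\rho_0(\Delta)}\bigg\{1-\frac{\Delta A}{4\alpha(1-\alpha)\,n}+\omega A\Delta^{1/3}\Big[\frac{1-2\alpha}{4\alpha^2(1-\alpha)^2}\Big]^{2/3}n^{-4/3}\bigg\}.
$$
The worst-case probability for $\delta_0$ contains the first two terms, and that for $\delta_1$ contains all three.

The second order bound also has a first order consequence when $\nu$ may come within a fixed distance of the ends of the sample.

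**COROLLARY 2.** *Let $P=N(\theta_1,1)$ and $Q=N(\theta_2,1)$. Fix $\theta_2$, a nonempty open interval $U$ not containing $\theta_2$, and an integer $m\ge1$. Then*
$$
\limsup_{n\to\infty}\ \sup_\delta\ \inf_{\theta_1\in U,\ m\le\nu\le n-m}\big\{\Pr(\delta=\nu)-e^{-\rho_0(\Delta)}\big\}<0.
$$

**PROOF.** We may assume that $U$ is bounded and at a positive distance from $\theta_2$. The model with $\theta_2$ known satisfies (A1)–(A3), and the computation above gives $\kappa=\Delta A/(4t)$. Apply Theorem 2(i) with $\alpha=1/4$ and $\beta=1/2$. For some $n_0\ge4m$, every randomized estimator based on $n_0$ observations satisfies
$$\inf_{\theta_1\in U}\{m_{n_0}(\delta,\theta_1)-s(\theta_1)\}\le-c/n_0.$$
If $n\ge n_0$ and $\nu\le n_0/2$, the observations after the first $n_0$ have the known distribution $Q$ and serve only as a randomization. The same bound therefore holds for every $n\ge n_0$. $\square$

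Table 1 compares (1.1), without its remainder, with the Monte Carlo results of Rukhin (1994). The second and fourth columns are taken from his Table 1, and the third is computed from the second.

**Table 1:** Probability of a correct decision for $\delta_0$ when $n=50$ and $\nu=25$

| $\Delta$ | Limit $e^{-\rho_0}$ | Formula (1.1) | Simulation |
|---|---|---|---|
| .30 | .127 | .099 | .108 |
| .40 | .201 | .176 | .178 |
| .50 | .280 | .258 | .259 |
| .60 | .360 | .340 | .330 |
| .70 | .438 | .421 | .419 |
| .80 | .511 | .496 | .495 |
| .90 | .579 | .566 | .564 |
| 1.00 | .641 | .629 | .630 |

In this range the term of order $1/n$ accounts for most of the gap between the limit and the simulated probability. The expansion is not uniform as $\Delta\to0$, where the relative correction is of order $1/(n\Delta^2)$, so smaller changes require larger samples. The proofs also use the smoothness of the boundaries $\Gamma_k$ and do not cover discrete observations.

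## References

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

Borovkov, A. A. (1999). Asymptotically optimal solutions in the change-point problem. *Theory Probab. Appl.* **43**, 539–561.

Borovkov, A. A. (2008). Large sample change-point estimation when distributions are unknown. *Teor. Veroyatnost. i Primenen.* **53**, 437–457.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *J. Amer. Statist. Assoc.* **70**, 892–898.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Fotopoulos, S. B., Jandhyala, V. K. and Khapalova, E. (2010). Exact asymptotic distribution of change-point mle for change in the mean of Gaussian sequences. *Ann. Appl. Statist.* **4**, 1081–1104.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57**, 1–17.

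Hinkley, D. V. (1972). Time-ordered classification. *Biometrika* **59**, 509–523.

Hu, I. and Rukhin, A. L. (1995). A lower bound for error probability in change-point estimation. *Statist. Sinica* **5**, 319–331.

Levit, B. Ya. (1980). On the second order asymptotically minimax estimates. *Teor. Veroyatnost. i Primenen.* **25**, 561–576.

Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.* **18**, 1829–1839.

Rukhin, A. L. (1994). Asymptotic minimaxity in the change-point problem. In *Change-Point Problems*, IMS Lecture Notes–Monograph Series **23**, 284–291.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**, 323–339.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**, 1586–1610.
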